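\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{assumption}{Assumptions}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Tumor Budding and Almost Linear Invasion\\ in a One-Dimensional Nonlocal Model of Chemotherapy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a tumor invades under chemotherapy when the speed of its cells increases with a nonlocal average of the density. We work in one space dimension, with a bounded and compactly supported initial tumor, a spatially uniform drug level, and a growth rate that depends only on the total mass. Let $B$ be the cumulative burden, that is, the time integral of the mass. For a linear velocity law, the local model predicts an invasion depth of order at most $\sqrt B$. We prove that the nonlocal depth is at least of order $B/\sqrt{\log B}$ for large $B$, and that a bud of diverging normalized density forms at the edge. This holds for every initial tumor, every dosing schedule, and every smooth, even, bell-shaped kernel with a nondegenerate maximum, including the Gaussian. It extends to nonlinear velocity laws with positive derivative when the mass stays bounded. The proof rests on a new monotonicity formula. For a linear velocity law we prove three further results. The rate $B/\sqrt{\log B}$ is exact for the Lorentzian, $\operatorname{sech}$ and $\operatorname{sech}^2$ kernels, which have an additional conservation law. For log-concave kernels in the above class, the disagreement with the local model persists as the sensing radius tends to zero. For the cornered kernel $e^{-|x|}$, the depth is at most of order $\sqrt{B\log B}$. We do not prove a matching upper bound for the Gaussian.
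\end{abstract}

\section*{Introduction}

The danger posed by a solid tumor depends both on its size and on how far its cells have travelled. Classical growth laws, such as those of Gompertz and von Bertalanffy, describe the size only. Nonlocal transport models add the fact that cells sense their surroundings over a finite distance. Armstrong et al.\ \cite{APS} used such a model for cell adhesion, Gerisch and Chaplain \cite{GC} applied it to cancer invasion, and Painter et al.\ \cite{PBSG} treated both attraction and repulsion. More recently, Bouhamidi, El Harraki and Melouani \cite{BEM} coupled a nonlocal velocity to a drug equation and studied the schedules that minimize the tumor burden. Their simulations use one space dimension, a Gaussian kernel and a linear velocity law. Their motivation is that local models may miss features that matter for growth and treatment. This leads to a precise question: what does the nonlocal term change in the outcome of a therapy?

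The transport part of that model is the nonlocal Burgers equation
\begin{equation}\label{burgers}
\partial_\tau\rho+\partial_x\bigl((K*\rho)\,\rho\bigr)=0
\end{equation}
with an even kernel $K$. Equations of this type are well posed \cite{KP}, and they also describe sedimentation \cite{Z,BBKT}. Zumbrun \cite{Z} identified \eqref{burgers} as a dispersive regularization of the local Burgers equation and justified the local limit for smooth solutions. Colombo, Crippa and Spinolo \cite{CCS} showed that the conservation of $\int\rho\log\rho$ can obstruct strong convergence to the entropy solution. In the family of equations of Holm and Staley \cite{HS}, equation \eqref{burgers} is the case $b=1$, which in their computations separates Burgers-like ramps from solitary waves. For a one-sided exponential kernel, Coclite et al.\ \cite{CDKPZ} proved convergence at large times to the $N$-wave of the local equation, whose width is of order $\sqrt\tau$ and whose height is of order $1/\sqrt\tau$. We know of no earlier result that gives the spreading rate for a smooth even kernel.

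In this paper, we show that smooth even kernels behave very differently from the local model. We consider compactly supported tumors on the line, a uniform drug level, and a growth rate that depends on the total mass $M(t)$. The local logistic term used in the simulations of \cite{BEM} is not covered. Let $R(t)$ be the leading edge of the tumor and $B(t)=\int_0^tM$. Call a kernel \emph{rounded} if it is smooth, even and bell-shaped with $K''(0)<0$. For a linear velocity law, the local model gives $R(t)-R(0)\le C\sqrt{B(t)}$. For the same law we prove the following.
\begin{enumerate}[label=\textit{\alph*)}]
\item For every rounded kernel, initial tumor and schedule, $R(t)-R(0)\ge cB/\sqrt{\log(e+B)}$, and the maximal density is at least $cMB/\log(e+B)$ (Theorem~\ref{thm:bud}).
\item If moreover $1/K$ is convex and $B\to\infty$, then $R\sqrt{\log B}/B$ has a limit in $(0,\infty]$ (Theorem~\ref{thm:law}). The limit is finite for a family of kernels containing the Lorentzian, $\operatorname{sech}$ and $\operatorname{sech}^2$ (Theorem~\ref{thm:finite}), so the invasion rate in \textit{a)} cannot be improved in general. We have not proved finiteness for the Gaussian.
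\item For rounded log-concave kernels, a lower bound linear in $B$, valid for large $B$, survives in the limit of zero sensing radius (Theorem~\ref{thm:sigma}).
\item For kernels with a corner such as $e^{-|x|}$, one has $R(t)-R(0)\le C\sqrt{B\log B}$ for large $B$ (Theorem~\ref{thm:corner}).
\end{enumerate}
Statement \textit{a)} and the existence of the limit in \textit{b)} also hold for nonlinear velocity laws with positive derivative, provided that $M$ is bounded. No smallness or smoothness of the initial tumor is needed.

The paper is arranged as follows. Section~\ref{sec1} describes the model, and Section~\ref{sec2} lists the notation and assumptions. Section~\ref{sec3} proves a monotonicity formula and deduces the formation of the bud. Section~\ref{sec4} establishes the exact invasion law. Section~\ref{sec5} treats small sensing radii and kernels with a corner.

\section{The Nonlocal Mathematical Model}\label{sec1}

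\subsection{Biological motivation}

When a tumor cannot be eradicated, treatment aims at keeping its mass low. One would like this to keep it in place as well. In the local model it nearly does: a tumor of bounded mass thins out as it spreads, and thin tissue moves slowly.

With nonlocal sensing, the cells at the leading edge have no neighbors ahead of them. They sense less than the cells just behind, which therefore catch up with them. A cluster that has become narrower than the sensing radius moves at a speed set by its own mass, however thin the rest of the tumor is. We call such a cluster a \emph{bud}. A bud can also lose cells from its rear, and the problem is to determine how fast.

\subsection{Model Formulation}

Let $U_{ad}$ be the set of measurable schedules $I:[0,\infty)\to[0,I_{\max}]$. For $t\ge0$ and $x\in\R$ we consider
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
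I\in U_{ad},&(a)\\[1mm]
\partial_tp+\partial_x\bigl(V(w_p)\,p\bigr)=f\bigl(M(t)\bigr)\,p-\delta\,d\,p,&(b)\\[1mm]
\partial_td-\partial_x\bigl(D(x)\partial_xd\bigr)=\Gamma\,(I(t)-d)-\lambda d,\qquad&(c)\\[1mm]
p(0,x)=p_0(x),\quad d(0,x)=0,&(d)
\end{array}\right.
\end{equation}
where
\[
w_p(t,x)=\int_\R K(x-y)\,p(t,y)\,dy,\qquad M(t)=\int_\R p(t,x)\,dx .
\]
Here $p$ is the tumor density, $d$ is the drug concentration, $\delta,\Gamma,\lambda$ are positive constants, and $D\in C_b^1(\R)$ is uniformly positive. The kill term and the drug kinetics are those of \cite[Section 5]{BEM}. A constant $f$ gives the model of \cite{BEM} with linear proliferation. Other choices of $f$ give the Gompertz, von Bertalanffy and logistic laws for the total mass.

The bounded solution of $(c)$ does not depend on $x$:
\[
d(t)=\Gamma\int_0^te^{-(\Gamma+\lambda)(t-s)}I(s)\,ds\in[0,I_{\max}].
\]
Hence the mass and the normalized density $\rho=p/M$ satisfy
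\begin{equation}\label{reduced}
M'=\bigl(f(M)-\delta d\bigr)M,\qquad
\partial_t\rho+\partial_x\bigl(V(M(t)\,K*\rho)\,\rho\bigr)=0 .
\end{equation}

\subsection{Burden and Invasion}

We compare the two quantities
\[
B(t)=\int_0^tM(s)\,ds,\qquad R(t)=\max\operatorname{supp}p(t,\cdot),
\]
and we write $R_0=R(0)$. Up to a weight, $B(T)$ is the running tumor cost in the objective of \cite{BEM}. The difference $R(t)-R_0$ is the invasion depth.

If $V(w)=\kappa w$, the change of time $\tau=\kappa B(t)$, of a type that goes back to Gurtin and MacCamy \cite{GM}, turns the equation for $\rho$ into \eqref{burgers}. The corresponding local model has $w_p=p$. It has the same $M$ and $B$, and it reads $\partial_\tau\rho+\partial_x(\rho^2)=0$. By the Hopf--Lax formula \cite{Lax}, its entropy solution satisfies
\[
\int_{-\infty}^x\rho(\tau,\cdot)=\min_{y\in\R}\Bigl[\int_{-\infty}^y\rho(0,\cdot)+\frac{(x-y)^2}{4\tau}\Bigr].
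\]
The right-hand side equals $1$ for $x\ge R_0+2\sqrt\tau$. Therefore the edge of the local model obeys
\begin{equation}\label{local}
R_{\rm loc}(t)-R_0\le2\sqrt{\kappa B(t)} .
\end{equation}

\section{Notations and Assumptions}\label{sec2}

Let $\rho_0=p_0/M(0)$, and let $L$ be the diameter of the support of $p_0$. We set
\[
\mu(t,z)=\int_{R(t)-z}^{R(t)}\rho(t,x)\,dx,\qquad u(t)=(K*\rho)(t,R(t)).
\]
Thus $\mu(t,z)$ is the fraction of the tumor lying within distance $z$ of the edge. It is positive for every $z>0$.

\begin{assumption}
We use the following conditions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $p_0\in L^\infty(\R)$ is nonnegative, compactly supported and not zero.
\item $f:(0,\infty)\to\R$ is locally Lipschitz and nonincreasing.
\item $K$ is even, nonnegative, Lipschitz and nonincreasing on $[0,\infty)$, with $K(0)>0$.
\item $K\in C^3(\R)$ and $k:=-K''(0)/2>0$.
\item $V\in C^2([0,\infty))$, $V(0)=0$, and $V'>0$ on $(0,\infty)$. If $V'(0)=0$, we also require that $wV''(w)/V'(w)$ be bounded near $0$ and that $|K'|\le CK$ for some $C$.
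\item Either $V(w)=\kappa w$, or $M(t)\le\overline M$ for all $t$, for a given constant $\overline M$.
\end{enumerate}
\end{assumption}

Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $K$, $V$, $\overline M$ and $p_0$, but not on the schedule or on time. We denote by $\underline\theta$ and $\overline\theta$ the minimum and the maximum of $V'$ on $[0,K(0)\overline M]$. Both equal $\kappa$ when $V$ is linear.

\begin{rem}
The rounded kernels are those satisfying \textbf{(A3)--(A4)}. The second part of \textbf{(A5)} admits saturating laws with $V'(0)=0$, as in the optimality theory of \cite{BEM}. An example is $V(w)=w^2/(1+w^2)$ with $K=\operatorname{sech}^2$.
\end{rem}

\section{Formation of a Bud}\label{sec3}

\subsection{Well-posedness and mass coordinates}

The following lemma is standard; see \cite{KP}. We recall the argument because of the factor $M(t)$.

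\begin{lemma}[Well-posedness]\label{lem:wp}
Let \textbf{(A1)--(A3)} hold and let $V\in C^2([0,\infty))$. For each $I\in U_{ad}$, system \eqref{system} has a unique nonnegative weak solution $p\in C([0,\infty);L^1(\R))$. The velocity $v=V(w_p)$ is Lipschitz in $x$, locally uniformly in $t$. Its flow $X(t,\cdot)$ is increasing and bi-Lipschitz, it transports $\rho_0$ to $\rho(t,\cdot)$, and
\begin{equation}\label{jac}
\rho(t,X(t,x))=\rho_0(x)\exp\Bigl(-\int_0^t\partial_xv(s,X(s,x))\,ds\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \textbf{(A2)}, the equation for $M$ in \eqref{reduced} has a unique global positive solution. The equation
\[
\partial_tX(t,x)=V\Bigl(M(t)\int_\R K\bigl(X(t,x)-X(t,y)\bigr)\rho_0(y)\,dy\Bigr),\qquad X(0,x)=x,
\]
is an ordinary differential equation for $X-x$ in $C_b(\R)$. Its right-hand side is bounded and Lipschitz on bounded time intervals, so it has a unique global solution. The image of $\rho_0$ under $X$ solves \eqref{reduced}. Conversely, any weak solution has a Lipschitz velocity and is transported by its flow, which gives uniqueness. Finally, $\partial_xv=V'(w_p)M\,K'*\rho$ is bounded and continuous in $x$, and \eqref{jac} is Liouville's formula.
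\end{proof}

We label each cell by the fraction $m\in(0,1)$ of the tumor that lies ahead of it. Its distance to the edge is
\[
\ell(t,m)=\inf\{z>0:\mu(t,z)>m\}.
\]
Since $\rho(t,\cdot)$ is bounded, $\ell(t,\cdot)$ is strictly increasing, and
\begin{equation}\label{labels}
\ell(t,m)<z\iff m<\mu(t,z),\qquad \mu(t,\ell(t,m))=m,\qquad \ell(t,m)\ge\frac{m}{\|\rho(t)\|_\infty}.
\end{equation}
The map $m\mapsto R(t)-\ell(t,m)$ sends Lebesgue measure on $(0,1)$ to $\rho(t,x)\,dx$. In particular, $u(t)=\int_0^1K(\ell(t,m))\,dm$. Since the flow is increasing, $R(t)$ and $R(t)-\ell(t,m)$ are characteristics. Hence
\begin{equation}\label{char}
R'=V(Mu),\qquad \partial_t\ell=V\bigl(w_p(t,R)\bigr)-V\bigl(w_p(t,R-\ell)\bigr).
\end{equation}
We often omit $t$, and we write $\ell=\ell(t,m)$ and $\ell'=\ell(t,m')$. \emph{For the rest of this section, \textbf{(A1)--(A6)} are in force.}

\begin{lemma}[Motion near the edge]\label{lem:g}
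We have
\begin{equation}\label{elleq}
\partial_t\ell=-\beta(t)\,\ell\int_0^1g(\ell,\ell')\,dm',
\end{equation}
where $\beta>0$ and $k\underline\theta M\le\beta\le k\overline\theta M$. The function $g=g(t;a,b)$ is nonnegative for $b\ge a$. There is $C_0=C_0(K,V,\overline M)$ such that, for $a,b\in(0,1]$,
\begin{equation}\label{taylor}
|g(a,b)-(2b-a)|\le C_0\max(a,b)^2,\qquad|\partial_ag(a,b)+1|\le C_0\max(a,b).
\end{equation}
\end{lemma}

\begin{proof}
Let $w_s=(1-s)\,w_p(t,R)+s\,w_p(t,R-z)$ and $\theta(z)=\int_0^1V'(w_s)\,ds$. Then
\[
\theta'(z)=-\int_0^1V''(w_s)\,s\,\partial_xw_p(t,R-z)\,ds .
\]
We claim that $\theta>0$ and $|\theta'|\le\Lambda\theta$, with $\Lambda=\Lambda(K,V,\overline M)$. This is trivial if $V$ is linear. Otherwise $0\le w_p\le K(0)\overline M$. If $V'(0)>0$, the claim follows from $\theta\ge\underline\theta>0$ and $|\partial_xw_p|\le\overline M\|K'\|_\infty$. If $V'(0)=0$, the bound $|K'|\le CK$ gives $K>0$ and $s|\partial_xw_p(t,R-z)|\le Cw_s$. The claim then follows from $|wV''(w)|\le CV'(w)$ on $(0,K(0)\overline M]$.

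By \eqref{char}, $\partial_t\ell=M\theta(\ell)\int_0^1[K(\ell')-K(\ell'-\ell)]\,dm'$. This is \eqref{elleq} with $\beta=kM\theta(0)$ and
\begin{equation}\label{gdef}
g(a,b)=-\frac{\theta(a)}{k\,\theta(0)}\int_0^1K'(b-sa)\,ds .
\end{equation}
For $b\ge a$ this is nonnegative by \textbf{(A3)}. On $[-1,1]$ we have $K'(x)=-2kx+O(x^2)$ and $K''(x)=-2k+O(|x|)$. Moreover, $|b-sa|\le\max(a,b)$, $\theta(a)/\theta(0)=1+O(a)$ and $\theta'(a)/\theta(0)=O(1)$. Inserting these relations in \eqref{gdef} and in its derivative gives \eqref{taylor}.
\end{proof}

We fix $h\in(0,1]$, depending only on $K$, $V$ and $\overline M$, such that
\begin{equation}\label{h}
12\,C_0h\le1,\qquad K(h)\ge K(0)/2 .
\end{equation}
We abbreviate $\mu(t)=\mu(t,h)$. At most one label satisfies $\ell(t,m)=h$, so $\mu(t)$ is continuous by dominated convergence. Note also that
\begin{equation}\label{umu}
u(t)\ge\tfrac12K(0)\,\mu(t).
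\end{equation}

\begin{lemma}[Riccati inequality]\label{lem:ric}
If $m<\mu(t)$, then
\begin{equation}\label{ric}
\partial_t\frac1{\ell(t,m)}\ge\frac{\beta(t)}2\bigl(\mu(t)-5m\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{elleq}, the left-hand side equals $(\beta/\ell)\int_0^1g(\ell,\ell')\,dm'$. By \eqref{taylor} and \eqref{h}, we have $g\ge-2\ell$ for $m'<m$, and $g\ge\ell'/2\ge\ell/2$ for $m<m'<\mu$. For $m'>\mu$ we have $g\ge0$.
\end{proof}

\subsection{A Monotonicity Formula}

For $0<z\le h$, define
\[
\psi(z)=\log\frac hz-\frac{h-z}{2h},\qquad\chi(z)=-z\psi'(z)=1-\frac z{2h}\in[\tfrac12,1],
\]
and set $\psi(z)=0$ for $z>h$. The function $\psi$ is continuous and nonincreasing, and it is positive on $(0,h)$. We introduce
\begin{equation}\label{Qdef}
Q(t)=\int_0^1m\,\psi\bigl(\ell(t,m)\bigr)\,dm,\qquad
Q_\eta(t)=\int_0^1m\,\psi\bigl(\ell(t,\max(m,\eta))\bigr)\,dm\quad(0<\eta<1).
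\end{equation}
By \eqref{labels}, $Q(t)$ is finite, $Q_\eta(t)$ increases to $Q(t)$ as $\eta\downarrow0$, and
\begin{equation}\label{Qlow}
Q(t)\ge\tfrac12\,\mu(t,z)^2\,\psi(z)\qquad\text{for all }z>0 .
\end{equation}

The idea is the following. For a bud of mass fraction $\mu$ and width $z$, the value of $Q$ is about $\frac12\mu^2\log(1/z)$. If $Q$ cannot decrease, a bud can lose mass only by becoming exponentially narrow. By Lemma~\ref{lem:ric}, it then lasts exponentially long. We need $Q_\eta$ to exclude the possibility that $Q$ is carried by a negligible group of cells at the very tip.

\begin{lemma}[Monotonicity]\label{lem:mono}
The function $Q$ is nondecreasing. More precisely, for $0<\eta<\mu=\mu(t)$,
\begin{equation}\label{mono}
Q'(t)\ge\frac{\beta}{24}\,(\mu-\eta)^3\,\ell(t,\eta)+\frac\beta2\int_0^\mu m\int_\mu^1g(\ell,\ell')\,dm'\,dm,
\end{equation}
and both terms on the right are nonnegative. Furthermore, if $N>1$ and $\mu(t)\ge N\eta$, then
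\begin{equation}\label{monoeta}
Q_\eta'(t)\ge-A_N\,Q'(t),\qquad A_N:=\max\Bigl\{0,\frac{48N}{(N-1)^3}-1\Bigr\}.
\end{equation}
In particular, $A_9=0$.
\end{lemma}

\begin{proof}
The functions $t\mapsto\log\ell(t,m)$ are locally Lipschitz, uniformly in $m$, and $\psi$ is a Lipschitz function of $\log z$. Hence $Q$ and $Q_\eta$ are locally Lipschitz, and we may differentiate under the integral. Put
\[
\Phi(z)=\chi(z)\int_0^\mu g(z,\ell')\,dm',\qquad\mathcal D=\int_0^\mu m\,\Phi(\ell)\,dm .
\]
By \eqref{elleq},
\begin{equation}\label{Qprime}
Q'=\beta\,\mathcal D+\beta\int_0^\mu m\,\chi(\ell)\int_\mu^1g(\ell,\ell')\,dm'\,dm .
\end{equation}
In the last integral $\ell'\ge\ell$, so $g\ge0$ there.

To estimate $\mathcal D$, write $m=\int_0^mdm''$. We distinguish the three orderings $m''<m<m'$, $m''<m'<m$ and $m'<m''<m$. In each case we rename the labels as $m_1<m_2<m_3$ and set $z_j=\ell(t,m_j)$. This gives
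\[
\mathcal D=\int_{0<m_1<m_2<m_3<\mu}\Bigl[\chi(z_2)\,g(z_2,z_3)+\chi(z_3)\,g(z_3,z_2)+\chi(z_3)\,g(z_3,z_1)\Bigr]\,dm_1\,dm_2\,dm_3,
\]
with $0<z_1<z_2<z_3<h$. If $g(a,b)$ is replaced by $2b-a$, the bracket becomes
\[
\bigl(\chi(z_2)-\chi(z_3)\bigr)(2z_3-z_2)+\chi(z_3)(z_2+2z_1)\ \ge\ \frac{z_3(z_3-z_2)}{2h}+\frac{z_2}2=:\Pi .
\]
By \eqref{taylor}, this replacement causes an error of at most $3C_0z_3^2$. Since
\[
z_3^2\le z_3(z_3-z_2)+hz_2=2h\,\Pi,
\]
the error is at most $\Pi/2$ by \eqref{h}. The bracket is therefore at least $z_2/4$, and
\begin{equation}\label{Dlow}
\mathcal D\ge\frac14\int_0^\mu m(\mu-m)\,\ell\,dm\ge\frac{\ell(t,\eta)}4\int_\eta^\mu(m-\eta)(\mu-m)\,dm=\frac{(\mu-\eta)^3}{24}\,\ell(t,\eta).
\end{equation}
Together with \eqref{Qprime}, this proves \eqref{mono}.

We turn to $Q_\eta$. On $(0,h)^2$ we have $|g|\le3h$ and $|\partial_ag|\le2$, so $|\Phi'|\le4\mu$. The labels $m'>\mu$ again contribute a nonnegative term. Dropping it, we obtain
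\[
Q_\eta'\ge\beta\int_0^\mu m\,\Phi\bigl(\ell(t,\max(m,\eta))\bigr)\,dm
\ge\beta\bigl(\mathcal D-2\eta^2\mu\,\ell(t,\eta)\bigr)
\ge\beta\,\mathcal D\Bigl(1-\frac{48\,\eta^2\mu}{(\mu-\eta)^3}\Bigr),
\]
where the last step uses \eqref{Dlow}. The function $x\mapsto x/(x-1)^3$ decreases for $x>1$, and $0\le\beta\mathcal D\le Q'$. This gives \eqref{monoeta}.
\end{proof}

\subsection{Invasion under an Arbitrary Schedule}

Before stating the main result, we combine the last two lemmas. Let $C_1=3k\overline\theta$.

\begin{lemma}[Slow erosion]\label{lem:erosion}
Let $0\le t_1\le t$ and put $\eta=\mu(t)$.
\begin{enumerate}[label=\textit{\alph*)}]
\item If $N>1$ and $N\eta\le\mu(t_1)$, then
\begin{equation}\label{erosion}
Q_\eta(t_1)-A_N\bigl(Q(t)-Q(t_1)\bigr)\le\frac{N^2\eta^2}2\log\bigl(e+C_1B(t)\bigr).
\end{equation}
\item If $\ell(t_1,m_1)\le z<h$ for some $m_1\in(0,1)$, then
\begin{equation}\label{seed}
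\mu(t)\ge\frac{m_1}9\min\Biggl\{1,\sqrt{\frac{\psi(z)}{\log(e+C_1B(t))}}\Biggr\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{a)} Let $t_2$ be the first time in $[t_1,t]$ at which $\mu=N\eta$. Let $t_3$ be the first time in $[t_2,t]$ at which $\mu=\eta$. On $[t_1,t_2]$ we integrate \eqref{monoeta}. Since $Q$ is nondecreasing,
\[
Q_\eta(t_1)-A_N\bigl(Q(t)-Q(t_1)\bigr)\le Q_\eta(t_2)\le\frac{N^2\eta^2}2\log\frac h{\ell(t_2,\eta)} .
\]
On $[t_2,t_3)$, inequality \eqref{ric} applies to the label $\eta$ and gives $\partial_t(1/\ell)\ge-C_1M$. By \eqref{labels}, $\ell(t_3,\eta)\ge h$. Hence $h/\ell(t_2,\eta)\le1+C_1B(t)$, which proves \eqref{erosion}.

\textit{b)} We may assume that $\eta<m_1/9$. Then $9\eta<m_1<\mu(t_1)$ and $Q_\eta(t_1)\ge\frac12m_1^2\,\psi(z)$. We conclude by applying \eqref{erosion} with $N=9$.
\end{proof}

\begin{theorem}[Budding and almost linear invasion]\label{thm:bud}
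Let \textbf{(A1)--(A6)} hold. There are $c,C>0$, independent of the schedule, such that for all $t>0$,
\begin{equation}\label{main1}
\mu(t)\ge\frac c{\sqrt{\log(e+B(t))}},\qquad
R'(t)\ge V\Biggl(\frac{c\,M(t)}{\sqrt{\log(e+B(t))}}\Biggr).
\end{equation}
If $V'(0)>0$, then a fraction at least $c/\sqrt{\log(e+B(t))}$ of the tumor lies within distance $C\sqrt{\log(e+B(t))}/B(t)$ of the edge, and
\begin{equation}\label{main2}
R(t)-R_0\ge\frac{c\,B(t)}{\sqrt{\log(e+B(t))}},\qquad
\|p(t)\|_\infty\ge\frac{c\,M(t)\,B(t)}{\log(e+B(t))}.
\end{equation}
\end{theorem}

\begin{proof}
We apply \eqref{seed} with $t_1=0$, $z=h/2$ and $m_1=\frac12\mu(0,h/2)$. This gives $\mu(t)\ge c_0/\sqrt{\log(e+B(t))}$ for some $c_0>0$. The bound on $R'$ follows from \eqref{char} and \eqref{umu}.

Now let $V'(0)>0$, so that $\underline\theta>0$. Then $R'\ge\underline\theta Mu\ge cB'/\sqrt{\log(e+B)}$. Integrating, we obtain the first inequality in \eqref{main2}.

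Fix $t$ and put $\eta=c_0/\bigl(10\sqrt{\log(e+B(t))}\bigr)$. Since $B$ is increasing, $\mu\ge10\eta$ on $[0,t]$. Integrating \eqref{ric} over this interval, we get
\[
\frac1{\ell(t,\eta)}\ge\frac52\,k\,\underline\theta\,\eta\,B(t).
\]
This is the asserted concentration. The density bound follows from $\|\rho(t)\|_\infty\ge\eta/\ell(t,\eta)$.
\end{proof}

\begin{cor}[Non-curative treatment]\label{cor:gomp}
Let \textbf{(A1)--(A5)} hold with $V'(0)>0$. Suppose that $f(M_-)\ge\delta I_{\max}$ and $f(M_+)\le0$ for some $M_-,M_+>0$. Then there is $c>0$ such that, for every $I\in U_{ad}$ and every $t>0$,
\[
R(t)-R_0\ge\frac{c\,t}{\sqrt{\log(e+t)}},\qquad\|p(t)\|_\infty\ge\frac{c\,t}{\log(e+t)} .
\]
\end{cor}

\begin{proof}
By \eqref{reduced} and \textbf{(A2)}, $\min\{M(0),M_-\}\le M(t)\le\max\{M(0),M_+\}$ for every schedule. Thus \textbf{(A6)} holds and $B(t)$ is comparable to $t$. We conclude by \eqref{main2}.
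\end{proof}

The hypothesis on $f$ holds for the Gompertz and von Bertalanffy laws, whatever the value of $I_{\max}$.

\begin{rem}
Let $V'(0)>0$ and $B\to\infty$. The bud is then visible in averaged quantities too. All cells lie to the right of $R_0-L$, and a fraction $\mu$ of them lies to the right of $R-h$. So the mean position $\int x\rho\,dx$ grows at least like $B/\log B$. By H\"older's inequality, $\|\rho(t)\|_{L^q}\to\infty$ for every $q>1$.

The case $f=0$, $I=0$ is the conservation law $\partial_tp+\partial_x(V(K*p)p)=0$. For this equation, the substitution $x\mapsto V(0)t-x$ replaces $V$ by $V(0)-V$. Hence Theorem~\ref{thm:bud} also describes the trailing edge when $V'<0$, as in sedimentation and traffic models with a rounded kernel.
\end{rem}

\section{The Exact Invasion Law}\label{sec4}

By Lemma~\ref{lem:mono} and \eqref{Qlow}, the limit $Q_\infty=\lim_{t\to\infty}Q(t)$ exists in $(0,\infty]$. We first show that this number determines the asymptotic motion of the edge. We then prove that it is finite for a family of kernels.

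\subsection{Asymptotics of the Edge and of the Bud}

\begin{theorem}[Invasion law]\label{thm:law}
Let \textbf{(A1)--(A6)} hold with $V'(0)>0$. Assume that $1/K$ is convex on $\{K>0\}$, and fix a schedule for which $B(t)\to\infty$. Then
\begin{equation}\label{law}
\lim_{t\to\infty}\frac{R(t)\sqrt{\log B(t)}}{B(t)}=V'(0)\,K(0)\sqrt{2Q_\infty}\ \in(0,\infty].
\end{equation}
If $Q_\infty<\infty$, there is moreover a function $\gamma(t)\to1$ such that
\begin{equation}\label{budlaw}
\mu\bigl(t,B(t)^{-\gamma(t)}\bigr)\sim\sqrt{\frac{2Q_\infty}{\log B(t)}}\qquad\text{as }t\to\infty .
\end{equation}
\end{theorem}

The convexity hypothesis holds for all log-concave kernels and for the Lorentzian.

\begin{proof}
We use $\tau=B(t)$ as the time variable and denote $d/d\tau$ by a dot. In \eqref{ric} and \eqref{mono}, $\beta$ is then replaced by $\beta/M\in[k\underline\theta,k\overline\theta]$. Also $\dot R=V(Mu)/M\in[\underline\theta u,\overline\theta K(0)]$. By \textbf{(A6)},
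\begin{equation}\label{linearize}
V(My)/M=V'(0)\,y\,(1+o(1))\qquad\text{as }y\to0,\text{ uniformly in time.}
\end{equation}

\emph{Step 1: lower bound on the mass.} Let $q=\liminf_{\tau\to\infty}\mu(\tau)^2\log\tau$, and suppose that $q<\infty$. Along a sequence realizing $q$ we have $\mu\to0$. We apply \eqref{erosion} along this sequence, with $\tau_1$ and $N$ fixed. Since $Q_\eta(\tau_1)\to Q(\tau_1)$ as $\eta\to0$, the choice $N=9$ gives $Q(\tau_1)\le81q/2$ for all $\tau_1$. Hence $Q_\infty<\infty$. A general $N>1$ now gives
\[
Q(\tau_1)-A_N\bigl(Q_\infty-Q(\tau_1)\bigr)\le N^2q/2 .
\]
We let $\tau_1\to\infty$ and then $N\downarrow1$. Thus, whether or not $q$ is finite,
\begin{equation}\label{step1}
\liminf_{\tau\to\infty}\mu(\tau)^2\log\tau\ge2Q_\infty .
\end{equation}
If $Q_\infty=\infty$, then \eqref{step1} and \eqref{umu} give $\dot R\sqrt{\log\tau}\to\infty$, and \eqref{law} follows. From now on we assume $Q_\infty<\infty$, and we put $a(\tau)=\sqrt{2Q_\infty/\log\tau}$. Constants may now depend on $Q_\infty$.

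\emph{Step 2: width of the bud.} Fix $\varepsilon\in(0,1)$. For large $\tau$, let $\eta=(1-\varepsilon)a(\tau)$. By \eqref{step1}, we have $\mu(s)-\eta\ge\varepsilon\eta/2$ for $s\in[\tau/2,\tau]$. For these $s$, inequalities \eqref{mono} and \eqref{ric} give
\[
\dot Q(s)\ge c\,\varepsilon^3\eta^3\,\ell(s,\eta),\qquad
\frac1{\ell(s,\eta)}\le\frac1{\ell(\tau,\eta)}+C_1\eta\,(\tau-s).
\]
We insert the second inequality in the first and integrate over $[\tau/2,\tau]$:
\[
\log\Bigl(1+\tfrac12C_1\eta\,\tau\,\ell(\tau,\eta)\Bigr)\le\frac C{\varepsilon^3\eta^2}\bigl(Q(\tau)-Q(\tau/2)\bigr)=o(\log\tau).
\]
Hence $\ell(\tau,\eta)\le\tau^{-1+o(1)}$. Since $\varepsilon$ is arbitrary, we obtain the first inequality in
\begin{equation}\label{step2}
1\le\liminf_{\tau\to\infty}\frac{\mu(\tau,\tau^{-\gamma})}{a(\tau)}\le\limsup_{\tau\to\infty}\frac{\mu(\tau,\tau^{-\gamma})}{a(\tau)}\le\frac1{\sqrt\gamma}\qquad(0<\gamma<1).
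\end{equation}
The last inequality follows from \eqref{Qlow}. A diagonal choice of $\gamma$ proves \eqref{budlaw}. Moreover, $u\ge K(\tau^{-1/2})\,\mu(\tau,\tau^{-1/2})\ge(K(0)-o(1))\,a$. Since $V$ is increasing, \eqref{linearize} yields
\begin{equation}\label{speedlow}
\dot R(\tau)\ge\bigl(V'(0)K(0)-o(1)\bigr)\,a(\tau).
\end{equation}

\emph{Step 3: upper bound on the speed.} Call $\tau\ge e$ \emph{good} if $\dot Q(\tau)\le(\log\tau)/\tau$. The times in $[e,T]$ that are not good have measure at most $Q_\infty T/\log T$. Since $\dot R$ is bounded, they contribute $o(Ta(T))$ to $R(T)$.

Let $\tau$ be large and good, and take $\eta=(1-\varepsilon)\mu(\tau)$. By \eqref{mono} and \eqref{step1},
\[
\ell(\tau,\eta)\le C\varepsilon^{-3}(\log\tau)^{5/2}/\tau .
\]
Then \eqref{Qlow}, with $z=\ell(\tau,\eta)$, gives $\eta\le(1+o(1))a$. As $\varepsilon$ is arbitrary, $\mu\le(1+o(1))a$ along good times.

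It remains to estimate the contribution $u_{\rm far}=\int_\mu^1K(\ell')\,dm'$ of the distant cells. By convexity, $|K'(x)|=K(x)^2(1/K)'(x)\ge cK(x)^2$ whenever $x\ge h/2$ and $K(x)>0$. By \eqref{gdef}, it follows that $g(\ell,\ell')\ge cK(\ell')^2$ for $\ell\le h/2$ and $\ell'\ge h$. The second term in \eqref{mono} and the Cauchy--Schwarz inequality now give
\[
\dot Q\ge c\,\mu(\tau,h/2)^2\,u_{\rm far}^2 .
\]
By \eqref{step2}, $\mu(\tau,h/2)\ge a/2$ for large $\tau$. Hence $u_{\rm far}\le C(\log\tau)/\sqrt\tau=o(a)$ along good times. At these times,
\[
u\le K(0)\mu+u_{\rm far}\le(K(0)+o(1))\,a,\qquad\text{so}\qquad\dot R\le\bigl(V'(0)K(0)+o(1)\bigr)\,a .
\]
Since $\int_e^Ta(\tau)\,d\tau\sim Ta(T)$, this bound and \eqref{speedlow} prove \eqref{law}.
\end{proof}

\subsection{An Additional Conservation Law}

We now consider the kernels
\begin{equation}\label{family}
K(x)=\frac{K(0)}{1+S(x)},\qquad S(x)=(x/\sigma)^2\quad\text{or}\quad S(x)=\nu\sinh^2(x/\sigma),\qquad\sigma,\nu>0 .
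\end{equation}
The first choice is the Lorentzian. The values $\nu=1$ and $\nu=2$ give multiples of $\operatorname{sech}^2(x/\sigma)$ and $\operatorname{sech}(2x/\sigma)$. All these kernels satisfy \textbf{(A3)--(A4)}, and $1/K$ is convex. Let
\[
W(x)=-\log\Bigl(1-\frac{K(x)}{K(0)}\Bigr)>0,\qquad
E(t)=\iint W(x-y)\,\rho(t,x)\,\rho(t,y)\,dx\,dy .
\]
The singularity of $W$ at $0$ is logarithmic, so $E(t)$ is finite.

\begin{lemma}[Conservation of $E$]\label{lem:E}
Let \textbf{(A1)--(A2)} hold, let $V(w)=\kappa w$ with $\kappa>0$, and let $K$ be given by \eqref{family}. Then $E$ is constant.
\end{lemma}

\begin{proof}
Put $P=1/S$. We first show that, for nonzero $x_1,x_2,x_3$ with $x_1+x_2+x_3=0$,
\begin{equation}\label{addition}
\sum_{\rm cyclic}P'(x_1)\bigl(P(x_3)-P(x_2)\bigr)=0 .
\end{equation}
By scaling, we may take $\sigma=\nu=1$. In the Lorentzian case let $\xi_j=1/x_j$ and $\iota=0$. In the hyperbolic case let $\xi_j=\coth x_j$ and $\iota=1$. In both cases,
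\[
P(x_j)=\xi_j^2-\iota,\qquad P'(x_j)=-2(\xi_j^3-\iota\xi_j),\qquad\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1=-\iota .
\]
Expanding $(\xi-\xi_1)(\xi-\xi_2)(\xi-\xi_3)$ at $\xi=\xi_j$, we find
\[
\xi_j^3-\iota\xi_j=(\xi_1+\xi_2+\xi_3)\,\xi_j^2+\xi_1\xi_2\xi_3 .
\]
Thus $P'(x_j)$ is the same affine function of $P(x_j)$ for $j=1,2,3$. This implies \eqref{addition}.

Now $W=\log(1+P)$ and $K=K(0)P/(1+P)$. Therefore
\begin{equation}\label{cyc}
W'(x_1)\bigl(K(x_3)-K(x_2)\bigr)=\frac{K(0)\,P'(x_1)\bigl(P(x_3)-P(x_2)\bigr)}{\prod_{j=1}^3(1+P(x_j))},
\end{equation}
and the cyclic sum of this expression vanishes.

We write $E=\iint W(X(t,x)-X(t,y))\rho_0(x)\rho_0(y)\,dx\,dy$. Since $xW'(x)$ is bounded and the velocity is Lipschitz, we may differentiate under the integral. Using that $K$ is even, we get
\[
E'=\kappa M\iiint W'(x-y)\bigl(K(z-x)-K(y-z)\bigr)\,\rho(x)\rho(y)\rho(z)\,dx\,dy\,dz .
\]
The factor multiplying the densities is bounded. It equals \eqref{cyc} with $(x_1,x_2,x_3)=(x-y,\,y-z,\,z-x)$. Averaging over the cyclic permutations of $(x,y,z)$ gives $E'=0$.
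\end{proof}

\begin{rem}
Identity \eqref{addition} is classical. It is a degenerate case of the addition theorem for the Weierstrass function; see Braden and Byatt-Smith \cite{BBS} for this functional equation. Holm and Hone \cite{HH} used a related functional equation to study Hamiltonian structures of the Holm--Staley family, where it selects the kernel $e^{-|x|}$.
\end{rem}

\begin{theorem}[Sharpness of the rate]\label{thm:finite}
Let \textbf{(A1)--(A2)} hold, let $V(w)=\kappa w$ with $\kappa>0$, and let $K$ be given by \eqref{family}. There is a constant $c_*$, independent of the schedule, such that whenever $B(t)\to\infty$,
\[
R(t)\sim c_*\,\frac{B(t)}{\sqrt{\log B(t)}},\qquad0<c_*\le\kappa K(0)\sqrt{E(0)/2}.
\]
The description \eqref{budlaw} of the bud holds as well.
\end{theorem}

\begin{proof}
By \eqref{h}, $S(h)\le1$. Since $S(z)/z^2$ is nondecreasing, $S(z)\le z^2/h^2$ on $(0,h]$. Hence $W\ge2\psi$ on $(0,\infty)$. As $\psi$ is nonincreasing,
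\[
Q(t)=\iint_{m'<m}\psi(\ell)\,dm'\,dm\le\iint_{m'<m}\psi(\ell-\ell')\,dm'\,dm\le\frac{E(t)}4=\frac{E(0)}4 .
\]
We conclude by Theorem~\ref{thm:law}. The constant does not depend on the schedule because $\rho$ solves \eqref{burgers} in the time $\kappa B$.
\end{proof}

The bound on $c_*$ is asymptotically attained by narrow tumors. Indeed, for the data $p_0(x/\varepsilon)$, both $2Q(0)$ and $E(0)/2$ equal $\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

\section{Dependence on the Sensing Kernel}\label{sec5}

In this section $V(w)=\kappa w$ with $\kappa>0$. We work with \eqref{burgers}, which is \eqref{reduced} with $M\equiv1$ and $V(w)=w$. We write $\Delta(\tau)=R(\tau)-R_0$, so that $\dot\Delta=u\le K(0)$.

\begin{lemma}[Minimal spreading]\label{lem:spread}
Let \textbf{(A1)} and \textbf{(A3)} hold, and let $h>0$ satisfy $K(h)\ge K(0)/2$. Then the solution of \eqref{burgers} satisfies
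\[
L+h+\Delta(\tau)\ge\sqrt{K(0)\,h\,\tau/2}.
\]
\end{lemma}

\begin{proof}
Up to time $\tau$, the support stays in $[R_0-L,R(\tau)]$. We divide this interval into $n\le(L+h+\Delta(\tau))/h$ pieces of length at most $h$. By the Cauchy--Schwarz inequality, the mean position moves with speed
\[
\iint K(x-y)\rho(x)\rho(y)\,dx\,dy\ge\frac{K(0)}{2n}.
\]
Its total displacement is at most $L+\Delta(\tau)$, and the claim follows.
\end{proof}

\subsection{Vanishing Sensing Radius}

The sensing radius is usually much smaller than the tumor. The next theorem shows that the local prediction \eqref{local} is not recovered in this regime.

\begin{theorem}[Persistence in the local limit]\label{thm:sigma}
Let \textbf{(A1)--(A4)} hold, let $V(w)=\kappa w$, and let $K$ be log-concave with $\int K=1$. Let $R_\sigma$ be the edge of the solution with kernel $\sigma^{-1}K(x/\sigma)$. There are $c,C>0$, depending only on $K$, such that if $L\ge C\sigma$ and $\kappa B(t)\ge CL^2$, then
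\begin{equation}\label{sigmabound}
R_\sigma(t)-R_0\ge c\,\frac{\kappa B(t)}L\sqrt{\frac{\log(L/\sigma)}{\log(\kappa B(t)/\sigma^2)}} .
\end{equation}
In particular, at every fixed time with $\kappa B(t)\ge CL^2$,
\[
\liminf_{\sigma\to0}R_\sigma(t)\ge R_0+c\,\frac{\kappa B(t)}L .
\]
Hence $R_\sigma(t)$ does not converge to $R_{\rm loc}(t)$ once $\kappa B(t)/L^2$ is large enough.
\end{theorem}

\begin{proof}
In the variables $x/\sigma$ and $\tau=\kappa B/\sigma^2$, the probability density $\sigma\rho$ solves \eqref{burgers} with the kernel $K$. Its initial support has diameter $\mathcal L=L/\sigma$, which we assume to be large. All constants in this proof depend only on $K$. We show that the bulk of the tumor creates a narrow bud, and then apply Lemma~\ref{lem:erosion}.

Let $\omega(z)=1-K(z)/K(0)$, and recall that $\partial_\tau\ell=\int_0^1[K(\ell')-K(\ell'-\ell)]\,dm'$. For $m'<m$, the integrand is at most $K(0)-K(\ell)=K(0)\,\omega(\ell)$. For $m'>m$, log-concavity gives $K(\ell'-\ell)K(\ell)\ge K(\ell')K(0)$, so the integrand is at most $-K(\ell')\,\omega(\ell)$. Since $\int_m^1K(\ell')\,dm'\ge u-K(0)m$, we obtain
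\[
\partial_\tau\ell\le\omega(\ell)\bigl(2K(0)m-u\bigr).
\]
Put $Z(z)=\int_z^1dy/\omega(y)$. By \textbf{(A3)--(A4)}, there is $C_2$ such that $Z(z)\le C_2/z$ for all $z>0$. Also $Z(z)\ge-\mathcal L/\omega(1)$ for $z\le\mathcal L$. Integrating the differential inequality up to a time $T$, we get
\begin{equation}\label{Z}
\frac{C_2}{\ell(T,m)}\ge Z(\ell(T,m))\ge\Delta(T)-2K(0)\,mT-\frac{\mathcal L}{\omega(1)} .
\end{equation}

By Lemma~\ref{lem:spread}, there is $C_3\ge1$ such that $T=C_3\mathcal L^2$ satisfies $\Delta(T)\ge(2+1/\omega(1))\mathcal L$. Let $m_1=\mathcal L/(2K(0)T)$. Then $m_1<1$ because $\Delta(T)\le K(0)T$, and \eqref{Z} gives
\[
\ell(T,m_1)\le z:=C_2/\mathcal L .
\]
For large $\mathcal L$ we have $z<h$ and $\psi(z)\ge\frac12\log\mathcal L$. By \eqref{seed} and \eqref{umu},
\[
\dot\Delta(\tau)\ge\frac c{\mathcal L}\sqrt{\frac{\log\mathcal L}{\log\tau}}\qquad\text{for all }\tau\ge T .
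\]
For $\tau\ge2T$ we integrate over $[\tau/2,\tau]$ and return to the original variables. This gives \eqref{sigmabound}. Finally, $B$ does not depend on $\sigma$, so the square root in \eqref{sigmabound} tends to $1/\sqrt2$ as $\sigma\to0$. The last assertion follows by comparison with \eqref{local}.
\end{proof}

\subsection{Kernels with a Corner}

Assumption \textbf{(A4)} cannot simply be dropped. To show this, we use a localized form of the entropy identity of \cite{CCS}.

\begin{theorem}[Slow invasion for cornered kernels]\label{thm:corner}
Let \textbf{(A1)--(A3)} hold and let $V(w)=\kappa w$. Suppose that $-K'\ge\alpha K$ a.e.\ on $(0,\infty)$ for some $\alpha>0$, as is the case for $e^{-|x|}$ and $\max(1-|x|,0)$. Then, whenever $B(t)$ is large enough,
\[
c\sqrt{B(t)}\le R(t)-R_0\le C\sqrt{B(t)\log B(t)} .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:spread}. For the upper bound, fix a label $m$, let $Y(\tau)=R(\tau)-\ell(\tau,m)$, and set
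\[
H(\tau)=\int_{-\infty}^{Y(\tau)}\rho\log\rho\,dx .
\]
By \eqref{jac}, $\dot H=-\int_{x<Y}\int_\R K'(x-y)\rho(y)\rho(x)\,dy\,dx$ for a.e.\ $\tau$. The part with $y<Y$ vanishes because $K'$ is odd. For $x<Y<y\le R$ we have $K'(x-y)\ge\alpha K(y-x)\ge\alpha K(R-x)$ almost everywhere. Therefore
\[
\dot H\le-\alpha m\int_m^1K(\ell')\,dm'\le-\alpha m\bigl(u-K(0)m\bigr).
\]
At time $T$, the support lies in an interval of length $A=1+L+K(0)T$. The inequality $\rho\log\rho\ge-\rho\log A-1/A$ gives $H(T)\ge-\log A-1$. Also $H(0)\le\log(1+\|\rho_0\|_\infty)$. Hence, for every $m\in(0,1)$,
\[
\alpha m\bigl(\Delta(T)-K(0)\,mT\bigr)\le C\log(e+T).
\]
The choice $m=\Delta(T)/(2K(0)T)\in(0,\frac12]$ gives $\Delta(T)^2\le CT\log(e+T)$. It remains to put $T=\kappa B(t)$.
\end{proof}

The kernel $e^{-|x|}$ is the uniform limit of the rounded kernels $e^{-\sqrt{x^2+\varepsilon^2}}$. By Theorems~\ref{thm:bud} and~\ref{thm:corner}, the invasion depth is $B^{1/2+o(1)}$ for $\varepsilon=0$ and $B^{1-o(1)}$ for every $\varepsilon>0$.

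\section*{Conclusion}

In the one-dimensional model studied here, the local and nonlocal descriptions predict the same tumor mass under every schedule, but very different invasion depths. With a rounded kernel and a linear velocity law, every tumor whose cumulative burden $B$ diverges forms a bud at its edge. The bud advances at least like $B/\sqrt{\log B}$, whereas the local edge advances at most like $\sqrt B$. This rate is exact for the kernels \eqref{family}. For rounded log-concave kernels, the discrepancy remains as the sensing radius vanishes. A bound on the burden therefore gives much weaker control of invasion than the local model suggests, and the prediction depends on the shape of the kernel at the origin.

Several questions remain open. For the Gaussian kernel, we have shown that the limit \eqref{law} exists and is positive, but not that it is finite. The bud we exhibit carries a vanishing fraction of the mass, so our results do not decide whether the bulk approaches the $N$-wave in $L^1$. Finally, the proofs use one space dimension and a net growth rate that is uniform in space. Local crowding terms, heterogeneous drug levels and higher dimensions require other arguments.

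\end{document}
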